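# Separating Preference Heterogeneity from Error in Binary Choice Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A population makes inconsistent choices between pairs of alternatives. An analyst sees one choice per person and knows nothing about the people, the attributes of the alternatives, or the size and form of the errors. Can she tell how many preferences are present, and what they are? I model the population as $K$ types, each with its own ranking and its own unknown errors, subject to strong stochastic transitivity. When the alternatives are numerous and varied, the main results show that (a) the number of types is identified unless at least two types have choice probabilities that are linear in utility; (b) under a curvature condition, which every additive error distribution satisfies, the true model is the unique rationalization with the fewest types and the least total intensity; and (c) the number of types and all of their rankings can be consistently recovered from $n$ choices over $N$ alternatives whenever $n/N\to\infty$. This sample size is necessary for recovering the rankings.

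## 1 Introduction

Choice data rarely agree with a single ranking of the alternatives. People may want different things, or they may want the same thing and make mistakes. The distinction matters for welfare: a minority choice is to be respected in the first case and corrected in the second.

Liang (2019) asks when the two explanations can be separated if both are at work. She recovers the number of preferences $K$ by trading it off against the number of unexplained observations. Her result leaves three difficulties. Errors must be rare, and the tradeoff must be tuned to their frequency. The data must contain menus on which all $K$ types choose differently. And the preferences themselves remain out of reach, since she shows that no set of three or more is determined by the choices it can explain.

Binary menus appear to be the hopeless case. A ranking and its reverse explain every binary data set, so counting unexplained choices never finds a third type. Choice frequencies carry more information. But if each type has an unknown pattern of errors, a single type already has as many parameters as there are binary choice probabilities.

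This paper shows that the problem can be solved in that case. Each type is weakly more likely to choose an alternative the higher it ranks that alternative. Errors may occur in every comparison, differ across types, and leave behavior arbitrarily close to a coin flip. The main assumption concerns the alternatives: every combination of evaluations by the $K$ types occurs with positive density. The evaluations may be highly correlated.

Theorem 1 determines exactly when heterogeneity can pass for error. Types whose choice probabilities are linear in utility merge into a representative agent. No other reduction in the number of types is possible, whatever rankings and errors a rival model uses. The theorem also identifies the rankings. In the standard model with additive noise, the shares, rankings and choice probabilities of all types are unique for *every* profile of noise distributions (Corollary 1).

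Section 5 turns to finite data. A penalized criterion, tuned only to the numbers of observations and alternatives, recovers $K$ exactly and every ranking up to a vanishing fraction of pairs. It suffices that the average alternative appear in a growing number of comparisons, however slowly that number grows. No person or menu needs to be observed twice.

Section 6 considers alternatives with too few attributes to satisfy the main assumption. For analytic utilities over as few as two goods, and a class of errors that includes logit, probit and trembles, any finite set of distinct preferences is still identified.

## 2 Example

Diners choose between pairs of entrées. A third of them care about taste, a third about health, and a third about price. Across a large list of entrées, the three utilities $u_1,u_2,u_3$ are independent and uniform on $(0,1)$. The analyst observes none of them. Write $\rho(x,y)$ for the probability that $x$ is chosen from $\{x,y\}$ minus the probability that $y$ is.

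Suppose first that type $k$ chooses $x$ with probability $\frac12+\frac12(u_k(x)-u_k(y))$. The population then behaves exactly like one diner of this kind with utility $(u_1+u_2+u_3)/3$. No quantity of data reveals any disagreement.

Suppose instead that each diner chooses the entrée she prefers with probability $0.51$. Then
$$\rho(x,y)=\theta\sum_{k=1}^3\operatorname{sign}(u_k(x)-u_k(y)),\qquad \theta=0.02/3 .$$
Take the average margin of $x$ against the less tasty half of the list, and subtract its average margin against the tastier half. Types 2 and 3 contribute equally to both averages, so the difference is
$$4\theta\min\{u_1(x),\,1-u_1(x)\}.$$
There are corresponding contrasts for health and price. As $x$ varies, the three contrasts fill a three-dimensional box.

In any model with two types, every such contrast turns out to be a Lipschitz function of the same two numbers. A Lipschitz image of the plane cannot fill a box. So three types are needed, although each errs 49% of the time. The analyst does not need to know which entrées are tasty for this obstruction to constrain the models she fits.

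## 3 Conceptual Framework

### 3.1 Choice Model

The alternatives form a probability space $(X,\pi)$, and a menu consists of two independent draws from $\pi$. Alternative $x$ is chosen from $\{x,y\}$ with probability $(1+\rho(x,y))/2$. I call $\rho$ the *margin*.

**Definition 3.1.** A *component* is a bounded measurable function $g:X^2\to\mathbb R$ with $g(x,y)=-g(y,x)$, for which there is a measurable utility $v:X\to\mathbb R$ such that
$$v(x)\ge v(x')\quad\Longrightarrow\quad g(x,y)\ge g(x',y)\ \text{ for all } y. \tag{1}$$
A *$k$-type model* is a list of components $\mathbf g=(g_1,\dots,g_k)$ with $\sum_l\sup|g_l|\le1$. Its margin is $\rho_{\mathbf g}=\sum_l g_l$. It *rationalizes* $\rho$ if $\rho_{\mathbf g}=\rho$ almost everywhere.

A component is a type's own margin multiplied by its population share. Condition (1) is strong stochastic transitivity, in the form of a weak version of simple scalability (Tversky and Russo, 1969). It covers perfect maximization, trembles, logit and probit.

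The *score* of $x$ under a component $g$ is $\int g(x,y)\,d\pi(y)$. The *intensity* $R(g)$ is the essential supremum of the score minus its essential infimum. The intensity of a model is $R(\mathbf g)=\sum_l R(g_l)$, which lies in $[0,2]$.

### 3.2 The Underlying Types

The true model $\mathbf f$ has $K$ components
$$f_k(x,y)=F_k(u_k(x),u_k(y)),$$
where $F_k:\mathbb R^2\to\mathbb R$ is Borel, antisymmetric and nondecreasing in its first argument, and $\sum_k\sup|F_k|\le 1$. Write $\rho=\rho_{\mathbf f}$ and $m_k(s)=\int F_k(s,u_k(y))\,d\pi(y)$.

**Assumption 1 (Differentiation).** The vector $u=(u_1,\dots,u_K)$ has a density $q$ on $\mathbb R^K$ that is bounded away from zero on compact sets.

**Assumption 2 (Regularity).** Each $m_k$ is strictly increasing and absolutely continuous.

Utility is ordinal, so open intervals can replace $\mathbb R$ after a smooth rescaling, as in Section 2. Assumption 1 holds for every nondegenerate normal distribution. It also holds after an arbitrarily small independent normal perturbation of any distribution of utility vectors. Some differentiation is necessary, since two types with opposite rankings can cancel exactly.

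*Neither assumption is imposed on rival models.*

### 3.3 Linear and Curved Errors

For a nondegenerate compact interval $I$ with rational endpoints, define the contrast
$$\varphi_{k,I}(s)=\frac1{|I|}\int_I F_k(s,t)\,dt-\int_0^1F_k(s,t)\,dt .$$
This is a difference of monotone functions. The *sensitivity profile* $\Delta_k(s)=(\varphi_{k,I}'(s))_I$ therefore exists for almost every $s$. When $F_k$ is smooth, the profile records the function $t\mapsto\partial_sF_k(s,t)$ up to an additive constant. It says against which opponents a small improvement in an alternative matters most.

**Definition 3.2.** Type $k$ is *linear* if $F_k(s,t)=a(s)-a(t)$ almost everywhere for some function $a$. It is *curved* if $\Delta_k(s)$ and $\Delta_k(s')$ are linearly independent for all distinct $s,s'$ outside a null subset of $\mathbb R$.

For a linear type, an improvement matters equally against all opponents. In familiar models it matters most against close competitors, and these change with $s$.

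**Claim 1.** *Under Assumption 1, let $F_k(s,t)=\Phi(s-t)$, where $\Phi$ is any bounded, odd, nondecreasing function other than zero. Then type $k$ is curved and satisfies Assumption 2.*

## 4 Identifying the Types

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If exactly $\ell$ of the types are linear, the smallest number of types in a model that rationalizes $\rho$ is $K-\max\{\ell-1,0\}$.*

*(b) Suppose every type is curved. If a $K$-type model $\mathbf g$ rationalizes $\rho$, then $R(\mathbf g)\ge R(\mathbf f)$. Equality holds only if, after relabeling, $g_k=f_k$ almost everywhere for every $k$.*

The score under $f_k$ is $m_k(u_k(x))$, so part (b) identifies each ranking. When errors disappear as the stakes grow, there is no need to minimize intensity.

**Corollary 1.** *Suppose Assumption 1 holds. Let type $k$ have share $w_k>0$ and choose $x$ over $y$ when $u_k(x)-u_k(y)>\eta_k$, breaking ties by a coin flip. Here $\eta_k$ is a real random variable with an arbitrary distribution symmetric about zero. Then any population of at most $K$ types that obeys (1) and has the same margin consists of exactly $K$ types. After relabeling, it has the same shares, and almost everywhere the same rankings and type-level choice probabilities.*

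In general, both the intensity criterion and a condition stronger than nonlinearity are needed in part (b).

*Example 1.* Let $K=2$ and $\sup|f_k|\le1/6$. For any measurable $B\subseteq X$, put $h(x,y)=(1_B(x)-1_B(y))/3$. Then $(f_1+h,\,f_2-h)$ is a two-type model that rationalizes $\rho$. Its first type ranks $B$ at the top and its second ranks $B$ at the bottom. Minimizing intensity removes this fictitious disagreement.

*Example 2.* Let $u_1,u_2$ be independent and uniform on $(0,1)$. Let both types have $F(s,t)=\frac14\big(z+\frac{\sin4\pi z}{4\pi}\big)$, where $z=s-t$. For $s,t<1/2$, alternatives with utilities $(s+\frac12,t)$ and $(s,t+\frac12)$ have identical margins against every opponent. The number of types is identified, but their rankings are not.

The proof of Theorem 1 is in the appendix. Part (a) extends the dimension argument of Section 2. The difficulty in part (b) is that rival rankings can be arbitrary measurable rearrangements of the alternatives. I first show that, on countably many pieces of $X$, the true scores are Lipschitz functions of the rival scores. After differentiating, curvature forces each rival score to track one true score at a time. The rival scales must then be obtained by cutting up the true scales and translating the pieces, possibly using a piece more than once. Minimal intensity excludes repetition. Assumption 1 then prevents the pieces of one true scale from being divided among rival types.

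## 5 Recovering the Types from Choice Data

Let $X_N$ have $N$ elements and the uniform distribution. Fix any sequence of utility profiles $u^N:X_N\to\mathbb R^K$ whose empirical distributions converge weakly to $q$. Independent draws from $q$ have this property almost surely. The true components are $f_k^N(x,y)=F_k(u^N_k(x),u^N_k(y))$, with sum $\rho_N$. Write $\|\cdot\|$ for the root mean square over pairs.

The data $D$ consist of $n$ independent observations $(x_i,y_i,Z_i)$. The pair is uniform on $X_N^2$, and $Z_i\in\{-1,1\}$ records the choice and has conditional mean $\rho_N(x_i,y_i)$. (If $x_i=y_i$, it is a coin flip.) The error of a model is
$$\varepsilon(D,\mathbf g)=\frac14\sum_{i=1}^n\big(Z_i-\rho_{\mathbf g}(x_i,y_i)\big)^2 .$$
For one perfectly maximized ranking and distinct alternatives, this counts the unexplained observations.

**Definition 5.1.** For $\lambda>0$, let $(\hat K,\hat{\mathbf g})$ minimize
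$$k+\tfrac13R(\mathbf g)+\lambda\,\varepsilon(D,\mathbf g) \tag{2}$$
over all $k\ge1$ and all $k$-type models on $X_N$. Let $\hat P_k$ rank the alternatives by their scores under $\hat g_k$, with ties broken arbitrarily.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and every type is curved. Let $N\to\infty$ and $n/N\to\infty$. Choose $\lambda$ so that $\lambda n\to\infty$ and $\lambda\sqrt{nN}\to0$, for example $\lambda=n^{-3/4}N^{-1/4}$. Then:*

*(a) $\Pr(\hat K=K)\to1$.*

*(b) After relabeling, $\|\hat g_k-f^N_k\|\to0$ in probability for every $k$. The fraction of pairs that $\hat P_k$ orders incorrectly also tends to zero in probability.*

*Conversely, suppose the utility vectors are drawn independently from $q$ and $n/N$ is bounded. Then under any procedure, the expected fraction of incorrectly ordered pairs is bounded away from zero.*

The choice of $\lambda$ uses no knowledge of $K$, the shares, or the errors. Nor is it necessary to search over all rankings.

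**Proposition 1.** *Under the assumptions of Theorem 2, whenever $n/N\to\infty$, conclusions (a) and (b) are attained by a randomized algorithm that runs in time polynomial in $n$ and $N$.*

The algorithm solves (2) over a slowly growing number of groups of similar alternatives. It is designed to prove tractability, and I make no claim about its accuracy in small samples.

## 6 Extension: Alternatives with Few Attributes

Assumption 1 fails if utilities are smooth functions of $d<K$ attributes. In that case smoothness can take its place, and the types need only differ pairwise.

Let $X\subseteq\mathbb R^d$ be a product of open intervals, with $d\ge2$, and let $\pi$ have a positive density. Call a utility *smooth* if it is $C^\infty$ with strictly positive partial derivatives. Say that type $k$ has *infinite rank* if there is no nonempty open interval $J\subseteq u_k(X)$ such that
$$F_k(s,t)=\sum_{i=1}^r a_i(s)b_i(t)\quad\text{for almost every }(s,t)\in J\times u_k(X),$$
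with $r$ finite and each $a_i$ of class $C^\infty$.

**Claim 2.** *Let $F_k(s,t)=\Phi(s-t)$ with $\Phi$ as in Claim 1. Type $k$ has infinite rank if $\Phi$ is discontinuous at zero or real analytic on $\mathbb R$. This includes perfect maximization, trembles, logit and probit.*

**Theorem 3.** *Suppose the $K$ true types have infinite rank and smooth utilities, and that no two of their gradients are parallel throughout a nonempty open set. Let $\rho$ be rationalized by an $L$-type model with smooth utilities $v_1,\dots,v_L$ and arbitrary errors. Then:*

*(a) At every $x$, each $\nabla u_k(x)$ is parallel to some $\nabla v_l(x)$. In particular, $L\ge K$.*

*(b) If all of the utilities are real analytic, every $u_k$ represents the same preference as some $v_l$.*

*For analytic utilities, the condition on gradients holds whenever the $K$ preferences are distinct.*

Consider two finite populations, each made up of infinite-rank types with distinct analytic preferences. By Theorem 3, if they generate the same binary choice probabilities, they contain the same preferences. This requires no genericity and no bound on $K$ in terms of $d$.

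## 7 Related Literature

### 7.1 Counting and Identifying Preferences

Houtman and Maks (1985) attribute all inconsistency to error. Kalai, Rubinstein and Spiegler (2002) and Crawford and Pendakur (2013) attribute it to multiple preferences. Liang (2019) combines the two, and criterion (2) adapts her idea of penalizing the number of preferences or their richness.

The two models are not nested. She lets the weights on preferences vary freely with the menu and requires errors to be rare. I fix the shares and allow large errors. With binary menus some restriction on the weights is unavoidable, because freely weighted opposite rankings generate any margin.

Identification in random utility models is studied by Apesteguia, Ballester and Lu (2017) under single crossing, by Turansick (2022) with all menus observed, and by Farias, Jagabathula and Shah (2013) under sparsity. In these papers each ranking is perfectly maximized. Kops et al. (2026) allow stochastic types and assume that the analyst knows which choices each type can make. Fox and Gandhi (2016) and Kitamura and Laage (2018) identify nonparametric mixtures using observed covariates, and the former is a precedent for the use of analytic utilities. Theorems 1 and 2 use no covariates.

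### 7.2 Mixtures of Noisy Rankings

Methods for learning mixtures from pairwise comparisons generally link several comparisons to one person or type (Oh and Shah, 2014; Mao and Wu, 2022). Awasthi et al. (2014) give an example showing that unlinked comparisons can be insufficient. Chierichetti, Kumar and Tomkins (2018) learn equal mixtures of two logit types from pairs and triples. Zhang et al. (2022) prove generic identification of two logit types from pairs alone. Theorem 1 allows any number of types with unknown errors, at the cost of requiring many alternatives.

The closest statistical work is Shah, Balakrishnan and Wainwright (2019). They estimate a sum of permuted monotone matrices by penalized least squares, and note that its decomposition need not be unique. Their estimation guarantees concern the sum, while Theorem 2 recovers the summands. The relation between row distances and scores in Lemma 1 is used for a single type by Chatterjee (2015).

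The proof of Theorem 3 uses Abel's method of eliminating unknown functions from a functional equation. The resulting finite-dimensionality statement is classical in web geometry (see Pereira and Pirio, 2015). With linear utilities and additive errors, the problem becomes the identification of an additive index model, studied by Yuan (2011).

## 8 Conclusion

Separating heterogeneity from error does not require errors to be rare or to have a known distribution. When the alternatives are sufficiently varied, anonymous binary choices reveal the number of types, with linear choice probabilities as the only exception. Under curvature they also reveal each type's preference.

The recovery results are asymptotic and hold $K$ fixed. Rates of convergence, and their dependence on $K$ and on curvature, remain open.

## Appendix

## A Proofs from Main Text

### A.1 Preliminaries

I use the following facts about Lipschitz maps (Evans and Gariepy, 2015). A Lipschitz map from a subset of $\mathbb R^L$ to $\mathbb R^K$ has a Lipschitz extension to $\mathbb R^L$, which is differentiable almost everywhere. If $L<K$, its image is null. If $L=K$, it sends null sets to null sets, and by the area formula it sends the set where its derivative is singular to a null set.

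**Lemma 1.** *Let $g$ be a component with score $V$. For every bounded measurable $e$, there is a Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $\int g(x,y)e(y)\,d\pi(y)=\psi(V(x))$.*

*Proof.* By (1), $g(x,\cdot)-g(x',\cdot)$ has constant sign. Hence
$$\int|g(x,y)-g(x',y)|\,d\pi(y)=|V(x)-V(x')|. \tag{3}$$
So $\psi$ is well defined and Lipschitz on $V(X)$. Extend it to $\mathbb R$. ∎

**Lemma 2.** *Suppose Assumption 1 holds, and an $L$-type model with scores $V=(V_1,\dots,V_L)$ rationalizes $\rho$. There are Lipschitz functions $\psi_{l,k,I}$ such that, almost surely, for all $k$ and $I$,*
$$\varphi_{k,I}(u_k)=\sum_l\psi_{l,k,I}(V_l),\qquad\qquad\sum_k m_k(u_k)=\sum_lV_l. \tag{4}$$
*Moreover, $\varphi_{k,I}=\gamma_{k,I}\circ m_k$ for a Lipschitz function $\gamma_{k,I}$ on $\mathbb R$.*

*Proof.* Let $\beta=1_{[0,1]}$ and $b=1_I/|I|-\beta$. Define
$$e(y)=\frac{b(u_k(y))\prod_{j\ne k}\beta(u_j(y))}{q(u(y))}.$$
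This function is bounded by Assumption 1. Since $\int\beta=1$ and $\int b=0$, the integral $\int F_j(s,u_j(y))e(y)\,d\pi(y)$ equals $\varphi_{k,I}(s)$ if $j=k$, and zero otherwise.

For almost every $x$, integrate $\sum_jf_j(x,\cdot)=\sum_lg_l(x,\cdot)$ against each of these countably many functions $e$, and against the constant 1. Lemma 1 gives (4). Finally, monotonicity of $F_k$ gives
$$|\varphi_{k,I}(s)-\varphi_{k,I}(s')|\le\sup|e|\cdot|m_k(s)-m_k(s')|,$$
which proves the last statement. ∎

### A.2 Proof of Theorem 1(a)

Put $K^*=K-\max\{\ell-1,0\}$. A linear type has $F_k(s,t)=m_k(s)-m_k(t)$ almost everywhere. The linear components therefore sum to a single component, whose utility is the sum of their scores. Thus $K^*$ types suffice.

Suppose all contrasts $\varphi_{k,I}$ of some type are constant. Then $F_k(s,\cdot)-F_k(0,\cdot)$ has the same average on every rational interval, and so is constant almost everywhere. Thus $F_k$ is additively separable, and antisymmetry makes the type linear. For each nonlinear type we can therefore select a nonconstant contrast.

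Define a continuous map $Y:\mathbb R^K\to\mathbb R^{K^*}$ whose coordinates are the selected contrasts, followed by $\sum_km_k(u_k)$ if $\ell\ge1$. The contrasts range over a product of nondegenerate intervals. If $\ell\ge1$, varying the utility of a linear type moves the last coordinate over a nondegenerate interval and leaves the others fixed. By Fubini's theorem, the $\sigma$-compact set $Y(\mathbb R^K)$ has positive measure.

Suppose a model with $L<K^*$ types rationalizes $\rho$. By (4), $Y(u)$ lies almost surely in a Lipschitz image of $[-1,1]^L$, which is compact and null. Since $Y$ is continuous and $u$ has full support, all of $Y(\mathbb R^K)$ lies in that set. This is a contradiction. ∎

### A.3 Proof of Theorem 1(b)

Let $S_k=m_k(u_k)$ be the true scores, and let $V_l$ be the scores under $\mathbf g$. The range $J_k$ of $m_k$ is an open interval of length $R(f_k)$.

Curvature gives $\Delta_k\neq0$ almost everywhere, so the inequality in the proof of Lemma 2 gives $m_k'>0$ almost everywhere. Together with Assumption 2, this implies that $m_k$ and its inverse both preserve null sets. Two facts follow:

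- The law of $S$ is equivalent to Lebesgue measure on $\prod_kJ_k$.
- The vectors $\Gamma_k(s)=(\gamma_{k,I}'(s))_I$ exist and are pairwise linearly independent on a Borel set $J_k^0\subseteq J_k$ of full measure.

*Step 1: The true scores are piecewise Lipschitz functions of the rival scores.*

For each $s\in J_k^0$, some $\gamma_{k,I}'(s)$ is nonzero. So for some integer $j$,
$$|\gamma_{k,I}(s')-\gamma_{k,I}(s)|\ge|s'-s|/j\quad\text{whenever }|s'-s|\le1/j.$$
Classify the points $s$ by $(I,j)$, and subdivide into intervals of length $1/j$. This partitions $J_k^0$ into countably many Borel sets, on each of which some $\gamma_{k,I}$ has a Lipschitz inverse.

Do this for every $k$ and apply (4). Up to a null set, $X$ splits into countably many measurable pieces $E$ on which $|S(x)-S(x')|\le C_E|V(x)-V(x')|$. Hence $S=H^E(V)$ on $E$ for a Lipschitz map $H^E:\mathbb R^K\to\mathbb R^K$.

If $B\subseteq\mathbb R^K$ is null, the event $E\cap\{V\in B\}$ is contained in $\{S\in H^E(B)\}$ and has probability zero. So $V$ has a density. Apply the same reasoning to the set where $H^E$ has a singular derivative. It follows that the Jacobian matrix $A=DH^E(V)$ exists and is invertible almost surely on $E$.

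On $E$, the vector $V$ lies in each of the closed sets
$$\Big\{v:\gamma_{k,I}(H^E_k(v))=\sum_l\psi_{l,k,I}(v_l)\Big\}.$$
Almost surely, $V$ is a Lebesgue density point of all these sets, and every function involved is differentiable at the relevant point. Two functions that are differentiable at a density point of the set where they agree have the same derivative there. Writing $\xi_{kl}(t)=(\psi'_{l,k,I}(t))_I$, we obtain
$$\xi_{kl}(V_l)=A_{kl}\,\Gamma_k(S_k)\quad\text{almost surely, for all }k,l. \tag{5}$$

*Step 2: Each rival score tracks exactly one true score.*

For each $t$, there is at most one $s\in J_k^0$ such that $\xi_{kl}(t)$ is a nonzero multiple of $\Gamma_k(s)$. Call it $\sigma_{kl}(t)$ when it exists. This partial function has a Borel graph, so it is a Borel function on a Borel domain (Kechris, 1995, Theorems 14.12 and 15.1). By (5), $A_{kl}\ne0$ implies $S_k=\sigma_{kl}(V_l)$.

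Consider the set $B=\{v:H_k^E(v)=\sigma_{kl}(v_l)\}$, and let $l'\ne l$. On each line parallel to axis $l'$, the function $H_k^E$ is constant on the line's intersection with $B$. Where its derivative along the line exists, it vanishes at every non-isolated point of that intersection. There are only countably many isolated points. By Fubini's theorem, $\partial_{l'}H_k^E=0$ almost everywhere on $B$.

Since $V$ has a density, each row of $A$ almost surely has at most one nonzero entry. Because $A$ is invertible, each row and each column has exactly one. By (5), the nonzero entry of column $l$ is in the unique row $k$ with $\xi_{kl}(V_l)\ne0$. That row is therefore a function $\kappa_l(V_l)$ of $V_l$ alone.

Let $T_l$ be the set where the density of $V_l$ is positive, with null sets discarded as needed. Then $|T_l|\le R(g_l)$. Put $\sigma_l(t)=\sigma_{\kappa_l(t),l}(t)$, and define a map between disjoint unions by
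$$\Theta:\bigsqcup_l\{l\}\times T_l\longrightarrow\bigsqcup_k\{k\}\times J_k,\qquad\Theta(l,t)=(\kappa_l(t),\sigma_l(t)).$$
We have shown that, almost surely,
$$\{\Theta(l,V_l):l\le K\}=\{(k,S_k):k\le K\}. \tag{6}$$

*Step 3: The map $\Theta$ is a piecewise translation.*

Let $c_l(t)=t-\sigma_l(t)$. By (4) and (6), $\sum_lc_l(V_l)=0$ almost surely. Let $C_l$ be the countable set of values that $c_l$ takes on subsets of $T_l$ of positive measure. For fixed $(v_j)_{j\ne l}$, the set
$$\Big\{t\in T_l:\ c_l(t)\notin C_l,\ \ c_l(t)=-\sum_{j\ne l}c_j(v_j)\Big\}$$
is null. Since $V$ has a density, Fubini's theorem gives $c_l(V_l)\in C_l$ almost surely. After discarding another null set, the domain of $\Theta$ consists of countably many Borel pieces, each of which is translated into one of the $J_k$.

By (6), the image of $\Theta$ covers almost all of every $J_k$. Translations preserve length, so
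$$R(\mathbf g)\ \ge\ \sum_l|T_l|\ =\ \sum_k\int_{J_k}\#\Theta^{-1}(k,s)\,ds\ \ge\ \sum_k|J_k|\ =\ R(\mathbf f). \tag{7}$$

*Step 4: The case of equality.*

If $R(\mathbf g)=R(\mathbf f)$, then (7) shows that almost every $(k,s)$ has exactly one preimage. So the index $l$ matched to $k$ in (6), and the score $V_l$, are both measurable functions of $S_k$. Write the index as $l_k(S_k)$.

For $k\ne k'$, we have $l_k(S_k)\ne l_{k'}(S_{k'})$ almost surely. The law of $(S_k,S_{k'})$ is equivalent to the product of its marginals. The essential ranges of $l_1,\dots,l_K$ are therefore disjoint nonempty subsets of $\{1,\dots,K\}$, and so are singletons. Relabel so that $l_k=k$. Then $V_k$ is almost surely a function of $u_k$.

By Lemma 1, $g_k$ is unchanged when we take its conditional expectation given $u_k$ in the first argument. By antisymmetry, the same holds in the second argument. Thus $g_k-f_k=h_k(u_k(x),u_k(y))$ almost everywhere, for an antisymmetric function $h_k$.

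By Assumption 1, $\sum_kh_k(s_k,t_k)=0$ almost everywhere on $\mathbb R^{2K}$. The summands depend on disjoint sets of variables, so each is constant. By antisymmetry each is zero. ∎

### A.4 Proofs of Claim 1 and Corollary 1

*Claim 1.* Let $\nu$ be the Stieltjes measure of $\Phi$. It is finite, symmetric and nonzero. Let $\nu_s$ be its translate by $s$, and let $q_k$ be the marginal density of $u_k$. The function $m_k=\Phi*q_k$ is absolutely continuous, with derivative $\nu*q_k>0$ almost everywhere. This is Assumption 2.

For all but countably many $s$, and all $I$,
$$\varphi_{k,I}'(s)=\nu_s(I)/|I|-\nu_s([0,1]).$$
Suppose $a\Delta_k(s)+a'\Delta_k(s')=0$ at two such points $s\ne s'$. The finite signed measure $\mu=a\nu_s+a'\nu_{s'}$ then satisfies $\mu(I)=|I|\,\mu([0,1])$ for all $I$. Letting $|I|\to\infty$ gives $\mu([0,1])=0$, and hence $\mu=0$. Taking Fourier transforms,
$$(ae^{i\theta s}+a'e^{i\theta s'})\,\hat\nu(\theta)=0\quad\text{for all }\theta.$$
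Since $\hat\nu\ne0$ near zero, $a=a'=0$. ∎

*Corollary 1.* Here $F_k(s,t)=w_k\,\mathbb E\operatorname{sign}(s-t-\eta_k)$, so Claim 1 applies and $R(f_k)=2w_k$. By Theorem 1(a), the rival has exactly $K$ types. Its intensity is at most $2=R(\mathbf f)$, so Theorem 1(b) gives $g_k=f_k$ after relabeling. Its shares satisfy $w_k'\ge\operatorname{ess\,sup}|g_k|=w_k$. Both sets of shares sum to one, so they coincide, and so do the type-level margins $g_k/w_k$. Finally, (1) implies that a strictly higher score means strictly higher utility, so the rankings agree on almost every pair. ∎

### A.5 Proof of Theorem 2

Write $R^*=R(\mathbf f)$ and $W_k(t)=F_k(+\infty,t)-F_k(-\infty,t)$. The function $W_k$ is bounded and has countably many discontinuities. Hence
$$R(\mathbf f^N)\le\sum_k\frac1N\sum_{y\in X_N}W_k(u_k^N(y))\ \longrightarrow\ \sum_k\int W_k(u_k)\,d\pi=R^*. \tag{8}$$

**Lemma 3.** *For every $\eta>0$ there are $\delta>0$ and $N_0$ such that the following holds for $N\ge N_0$. If a model $\mathbf g$ on $X_N$ has at most $K$ types and $\|\rho_{\mathbf g}-\rho_N\|\le\delta$, then it has exactly $K$ types. If also $R(\mathbf g)\le R^*+\delta$, then after relabeling $\|g_k-f_k^N\|\le\eta$ for every $k$.*

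*Proof.* Consider a sequence of models $\mathbf g^N$ with a fixed number $L\le K$ of types, along which $N\to\infty$ and $\|\rho_{\mathbf g^N}-\rho_N\|\to0$. It suffices to show that $L=K$, and that if $\limsup R(\mathbf g^N)\le R^*$, the relabeled components approach the true ones along a subsequence.

Order $X_N$ by a utility for $g_l^N$, and give the $i$-th lowest element the rank $r_l^N=(i-\frac12)/N$. Then $g_l^N(x,y)=G_l^N(r_l^N(x),r_l^N(y))$ for an antisymmetric step function $G_l^N$ on $(0,1)^2$ that is nondecreasing in its first argument. Pass to a subsequence along which $G_l^N$ converges at all rational points, to $G_l^0$. With $s',t'$ rational, define
$$G_l^+(s,t)=\inf_{s'>s,\ t'<t}G_l^0(s',t'),\qquad G_l^-(s,t)=\sup_{s'<s,\ t'>t}G_l^0(s',t').$$
The average $G_l=(G_l^++G_l^-)/2$ is Borel, antisymmetric and nondecreasing in $s$, and $\sum_l\sup|G_l|\le1$.

Along any line $s+t=\text{constant}$, the intervals $[G_l^-,G_l^+]$ have disjoint interiors. So $G_l^+=G_l^-$ at all but countably many points of the line, and hence almost everywhere on the square. At such a point, monotonicity gives $G_l^N(s_N,t_N)\to G_l(s,t)$ whenever $(s_N,t_N)\to(s,t)$. The same argument shows that each $F_k$ is continuous almost everywhere.

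Along a further subsequence, the joint law of $(u^N,r^N)$ converges to a law on $\mathbb R^K\times(0,1)^L$. Under the limit, $u$ has density $q$ and each $r_l$ is uniform. Take this space as $X$, and put $g_l(x,y)=G_l(r_l(x),r_l(y))$.

Realize the convergence almost surely by Skorokhod's representation theorem, and take two independent copies. Then $g_l^N\to g_l$ and $f_k^N\to f_k$ almost surely and in mean square. So $\mathbf g$ rationalizes $\rho$. Curved types are not linear, so Theorem 1(a) gives $L=K$.

By Fubini's theorem and bounded convergence, the scores also converge almost surely. Hence $R(\mathbf g)\le\liminf R(\mathbf g^N)$. If this is at most $R^*$, Theorem 1(b) gives $g_k=f_k$ after relabeling, and therefore $\|g_k^N-f_k^N\|\to0$. ∎

**Lemma 4.** *There is a universal constant $C$ such that*
$$\mathbb E\sup_{\mathbf g}\big|\varepsilon(D,\mathbf g)-\mathbb E\,\varepsilon(D,\mathbf g)\big|\le C\sqrt{nN},$$
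*where the supremum is over models with any number of types.*

*Proof.* Call $B\subseteq X_N^2$ *nested* if its rows $B_x=\{y:(x,y)\in B\}$ are totally ordered by inclusion. Any $2N$ pairs, viewed as edges of a bipartite graph on two copies of $X_N$, contain a cycle $(x_1,y_1),(x_2,y_1),(x_2,y_2),\dots,(x_1,y_j)$. A nested set that contained every $(x_i,y_i)$ and no $(x_{i+1},y_i)$ would have $B_{x_{i+1}}\subsetneq B_{x_i}$ all around the cycle. This is impossible, so nested sets have VC dimension less than $2N$.

For a component $g$, the sets $\{g>t\}$ and $\{g<-t\}$ are nested, and
$$g=\int_0^{\sup|g|}\big(1_{\{g>t\}}-1_{\{g<-t\}}\big)\,dt .$$
So every $\rho_{\mathbf g}$ lies in twice the symmetric convex hull of the indicators of nested sets.

A class of sets of VC dimension $v$ has Rademacher complexity at most $C\sqrt{v/n}$ (van der Vaart and Wellner, 1996), and taking the symmetric convex hull does not increase this complexity. The loss $z\mapsto(Z-z)^2/4$ is 1-Lipschitz on $[-1,1]$ and equals $1/4$ at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give the result. ∎

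*Proof of the theorem.* Up to a constant that does not depend on $\mathbf g$, we have $\mathbb E\,\varepsilon(D,\mathbf g)=\frac n4\|\rho_{\mathbf g}-\rho_N\|^2$. Compare the values of (2) at $\hat{\mathbf g}$ and at $\mathbf f^N$. Using Lemma 4, (8) and $\lambda\sqrt{nN}\to0$,
$$\hat K+\frac{R(\hat{\mathbf g})}3+\frac{\lambda n}4\|\rho_{\hat{\mathbf g}}-\rho_N\|^2\ \le\ K+\frac{R^*}3+o_P(1). \tag{9}$$
Since $R^*\le2$, we have $\hat K\le K$ with probability tending to one. Since $\lambda n\to\infty$, we also have $\|\rho_{\hat{\mathbf g}}-\rho_N\|\to0$ in probability. Lemma 3 gives (a). Substituting $\hat K=K$ into (9) gives $R(\hat{\mathbf g})\le R^*+o_P(1)$, and Lemma 3 then gives convergence of the components.

Let $S_k^N$ and $\hat S_k$ be the true and estimated scores. Their mean squared difference is at most $\|\hat g_k-f_k^N\|^2$. If $\hat P_k$ orders $x$ and $y$ incorrectly, then
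$$|S_k^N(x)-S_k^N(y)|\le|\hat S_k(x)-S_k^N(x)|+|\hat S_k(y)-S_k^N(y)|.$$
For a random pair, the right side tends to zero in probability. By the proof of Lemma 3, the left side converges in law to $|S_k(x)-S_k(y)|$, which has no atom at zero. This proves (b).

For the converse, suppose $n\le CN$. Two given alternatives are both absent from the data with probability $(1-2/N)^{2n}\ge e^{-4C}-o(1)$. In that event their utility vectors are independent of the data and of each other. Any estimated ranking then disagrees with any given type on this pair with probability $1/2$.

Relabeling does not help. Conditional on the data, changing the utilities of one absent alternative changes the fraction of pairs that are absent and incorrectly ordered by $O(1/N)$. By the bounded differences inequality, this fraction concentrates around its conditional mean under each of the finitely many relabelings. ∎

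### A.6 Proof of Proposition 1

Let $a=\min\{n/N,N\}$, $j=\lceil a^{1/3}\rceil$ and $M=\lceil\sqrt{\log a}\,\rceil$. Set $\lambda=(\log M)/n$, which satisfies the conditions of Theorem 2.

*Step 1: Estimate the margin.* The max-norm of a matrix is the least value of $\max_{x,y}|\alpha_x|\,|\beta_y|$ over representations of its entries as inner products $\langle\alpha_x,\beta_y\rangle$. Its unit ball has Rademacher complexity $O(\sqrt{N/n})$ (Srebro and Shraibman, 2005). Let $\tilde\rho$ minimize the average squared error in the data, to within $1/n$, over matrices with entries in $[-1,1]$ and max-norm at most $\sqrt j$. This is a semidefinite program.

Divide the ranking of type $k$ into $j$ nearly equal intervals, and average $f_k^N$ over the resulting blocks. The averaged matrix has max-norm at most $\sqrt j\sup|f_k^N|$. By monotonicity, the oscillations of the blocks on any antidiagonal sum to at most $2\sup|f_k^N|$. The mean absolute error from averaging is therefore $O(\sup|f_k^N|/j)$.

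Summing over $k$, the feasible set contains a matrix within squared distance $O(1/j)$ of $\rho_N$. Symmetrization and contraction then give
$$\|\tilde\rho-\rho_N\|^2=O_P\big(1/j+\sqrt{j/a}\big)=O_P(a^{-1/3}).$$

*Step 2: Group the alternatives.* Draw $M$ alternatives independently and uniformly. Assign each $x$ to the drawn alternative whose row of $\tilde\rho$ is nearest to its own. This partitions $X_N$ into at most $M$ cells.

By (3), the mean squared difference between rows $x$ and $z$ of $\rho_N$ is at most $2\sum_k|S_k^N(x)-S_k^N(z)|$. Cover the score space $[-1,1]^K$ by $O(h^{-K})$ cubes of side $h=M^{-1/(K+1)}$. The expected fraction of alternatives in cubes that contain no drawn alternative is $O(h^{-K}/M)=O(h)$. So the average squared distance from a true row to the nearest drawn true row is $O_P(h)$.

The squared estimation errors of the drawn rows sum to $O_P(Ma^{-1/3})=o_P(h)$. By the triangle inequality, the bound $O_P(h)$ also holds for the assignment made using $\tilde\rho$. Let $\bar\rho$ be the average of $\rho_N$ over each pair of cells. Averaging is an orthogonal projection, and by antisymmetry the bound for rows also holds for columns. Hence $\|\rho_N-\bar\rho\|^2=O_P(h)$.

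*Step 3: Minimize (2) over models that are constant on pairs of cells.* Comparison with the zero model shows that only $k\le1+\log M$ need be considered. There are at most $(M!)^k=N^{o(1)}$ ways to choose $k$ orderings of the cells. Each choice leaves a convex quadratic program, so the running time is polynomial.

It remains to verify (9). Independently in each cell, choose a uniform representative, and let $r(x)$ be the representative of the cell of $x$. The functions $g_k(x,y)=f_k^N(r(x),r(y))$ form an admissible $K$-type model. Within a single cell, both $\rho_{\mathbf g}$ and $\bar\rho$ vanish. For two distinct cells, the pair of representatives is uniform on their product. Taking expectations over the representatives and using the limit in (8),
$$\mathbb E\|\rho_{\mathbf g}-\rho_N\|^2\le2\|\rho_N-\bar\rho\|^2,\qquad\mathbb E\,R(\mathbf g)\le R^*+o(1).$$
Since $\lambda nh\to0$, some choice of representatives satisfies
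$$\frac{R(\mathbf g)}3+\frac{\lambda n}4\|\rho_{\mathbf g}-\rho_N\|^2\le\frac{R^*}3+o_P(1).$$
Lemma 4 is uniform over all models, so comparison with this one gives (9). The rest of the proof of Theorem 2 is unchanged. ∎

### A.7 Proofs of Theorem 3 and Claim 2

The next lemma is Abel's elimination argument, stated for measurable functions.

**Lemma 5.** *Let $a_0,\dots,a_M$ be $C^\infty$ functions on a nonempty open set $O\subseteq\mathbb R^d$, with $M\geq1$. Suppose $\nabla a_0$ and $\nabla a_j$ are linearly independent everywhere, for each $j\ge1$. Then there are a nonempty open interval $J\subseteq a_0(O)$ and a finite-dimensional space $\mathcal A\subset C^\infty(J)$ with the following property. If bounded measurable functions satisfy $\sum_jh_j\circ a_j=0$ almost everywhere on $O$, then $h_0$ agrees almost everywhere on $J$ with a member of $\mathcal A$.*

*Proof.* Each $a_j$ is a submersion, so distributions can be composed with it and the chain rule applies. Consider finite identities
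$$\sum_{j}\sum_ic_{ji}\cdot\big(h_j^{(i)}\circ a_j\big)=0$$
that hold for every solution, as distributions on a nonempty open set. Require the coefficients to be $C^\infty$ and independent of the solution. Require also that the coefficient of the highest derivative of $h_0$ be nowhere zero. The original equation is such an identity.

Take the largest $j\ge1$ that has a coefficient not identically zero. Shrink the open set so that this coefficient never vanishes, and divide by it. Then differentiate along the vector field
$$Y=\nabla a_0-\frac{\nabla a_0\cdot\nabla a_j}{|\nabla a_j|^2}\,\nabla a_j .$$
Since $Ya_j=0$, this removes one term with index $j$ and creates none with index $j$ or higher. Since $Ya_0>0$, the new leading coefficient of $h_0$ is nowhere zero.

After finitely many steps only $h_0$ remains. Normalize its leading coefficient to one. Choose local coordinates $(s,z)$ on a product of an interval $J$ and an open set, with $s=a_0$. Integrate against a fixed test function of $z$ whose integral is one. The result is an equation
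$$h_0^{(r)}+\sum_{i<r}\bar c_i(s)\,h_0^{(i)}=0\quad\text{on }J$$
with $C^\infty$ coefficients. Distributional solutions of such an equation are classical solutions (Hörmander, 1990, Section 3.1), and they form a space of dimension $r$. ∎

*Theorem 3.* Suppose that at some point $\nabla u_k$ is parallel to no $\nabla v_l$. This remains true on a neighborhood. Shrink it to a nonempty open set on which $\nabla u_k$ is also parallel to no other $\nabla u_j$.

Write $g_l(x,y)=G_l(v_l(x),v_l(y))$, which is possible by (1) and antisymmetry. For almost every $y$,
$$\sum_jF_j(u_j(x),u_j(y))-\sum_lG_l(v_l(x),v_l(y))=0\quad\text{for almost every }x.$$
Apply Lemma 5 with $a_0=u_k$. For almost every $y$, the restriction of $F_k(\cdot,u_k(y))$ to $J$ belongs to $\mathcal A$. Because $u_k$ is a submersion, the same holds for $F_k(\cdot,t)$ at almost every $t\in u_k(X)$. This contradicts infinite rank, and proves the first statement in (a). Applying it at a point where the $K$ true gradients are pairwise nonparallel gives $L\ge K$.

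For (b), fix $k$. The closed sets $\{x:\nabla u_k(x)\parallel\nabla v_l(x)\}$ cover $X$, so one of them has nonempty interior. It remains to show that two smooth analytic utilities $u,v$ whose gradients are parallel on an open set represent the same preference. This also proves the last statement of the theorem.

By analyticity, the gradients are parallel everywhere. Each level set of $u$ is connected. To see this, take $x,x'$ in the level set and $z$ on the segment between them. The increasing broken line from $x\wedge x'$ through $z$ to $x\vee x'$ meets the level set at exactly one point. As $z$ moves from $x$ to $x'$, this point moves continuously from $x$ to $x'$. The function $v$ is locally constant on the level set, and therefore constant on it. Thus $v=h\circ u$ for some function $h$, and $h'>0$ because both gradients are positive. ∎

*Claim 2.* Suppose a finite expansion exists on $J\times u_k(X)$. Fixing a suitable $t\in J$ shows that $\Phi$ agrees almost everywhere near zero with a continuous function. This excludes a jump at zero.

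If $\Phi$ is analytic, then by continuity and analytic continuation the functions $\Phi(\cdot-t)$, $t\in J$, span a finite-dimensional space of functions on $\mathbb R$. This space contains their derivatives in $t$. So $\Phi$ solves a linear differential equation with constant coefficients. A solution that is bounded on $\mathbb R$ is a finite sum of sinusoids and a constant, and such a function is monotone only if it is constant. Since $\Phi$ is odd and nonzero, this is a contradiction. ∎
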